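# The Minimax Rate of Resampling on Disconnected Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform sampler on a feasible set with several components must give each component mass proportional to its volume. Braun, Burghoff and Toussaint do this by resampling particles, and they prove geometric convergence in the limit of infinitely many particles. We ask what any resampling rule can achieve with $N$ particles and $T$ rounds. We assume perfect mixing within components and take the worst case over uniformly regular constraints with Lipschitz gradients. Let the feasible set have dimension $p\ge2$ and positive codimension. For rules that see only particle positions and constraint values, the optimal KL divergence between the law of an output particle and the uniform target is $(NT)^{-8(p+1)/p^2}$, up to logarithmic factors. This holds for all $T\ge2$ and all $N$ above a constant. No choice of density estimator, temperature or memory therefore gives a geometric guarantee at fixed $N$. If the rule also sees the constraint Jacobian at each particle, the optimal error lies between $e^{-O(NT\log NT)}$ and $e^{-\Omega(NT)}$.

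## 1 Introduction

Feasible sets in robotics and Bayesian computation are often manifolds defined implicitly by constraints. A local Markov kernel can explore one component of such a set, but it cannot decide how much mass that component should receive. Manifold Sampling via Entropy Maximization (MASEM) [1] addresses this by alternating a local kernel with resampling, weighted by nearest-neighbor distances. In the mean field, its KL divergence after $T$ rounds is at most $C_0(1-\tau/p)^{2T}$, where $\tau$ is a temperature. Convergence with finitely many particles is left open in [1].

One could hope to recover the geometric rate by replacing the nearest-neighbor weights with better ones. We show that this fails under the same smoothness assumptions, for every rule that uses the same information. The obstacle is that an equality constraint can hide volume in small wrinkles.

The exponent comes from three effects. Write $n=NT$. Wrinkles of wavelength $w$ and bounded curvature change the volume by about $w^2$. They can be made invisible unless two draws fall within distance $w$, which has probability about $n^2w^p$. Even such a pair must detect a slope of size $w$ against an uncertainty of $n^{-1/p}$ in the tangent plane, which costs a factor $(wn^{1/p})^2$. The output law can thus respond by at most $n^{2+2/p}w^{p+2}$. This is too little once $w^p\ll n^{-2-2/p}$.

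Under perfect local mixing and uniformly regular constraints, our contributions are the following.

- We prove a KL lower bound of $n^{-8(p+1)/p^2}$, up to logarithms, for all rules based on positions and constraint values. It holds for $p\ge2$ in every positive codimension, already for two nearly round spheres.
- We construct such a rule that attains this rate up to logarithms. It allows inequality constraints and an unknown number of components.
- We show that one Jacobian evaluation per particle and round makes the error exponentially small in $n$. This is optimal up to a logarithmic factor in the exponent.

## 2 Related Work

**Sampling Across Components.** The closest work is MASEM [1], whose setting we adopt. Zabolotnii [2] replaces its density estimator with one based on shell spacings and evaluates it empirically. Our lower bound covers both resampling rules. Wang and Han [3] connect components through a tubular relaxation, which leaves the manifold and falls outside our model. Reweighting [4] and teleporting walkers [5] correct mode weights for densities on Euclidean space. Golowich et al. [6] prove a particle lower bound for myopic filters, where the difficulty comes from the time horizon.

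**Volume Estimation.** Arias-Castro et al. [7] find the minimax rate for the volume of a full-dimensional set with smooth boundary. Divol [8] estimates the volume measure of an unknown $C^2$ manifold at the Wasserstein rate $(\log n/n)^{2/p}$ and derives an approximate uniform sampler. An error of that order in the component weights gives the KL exponent $4/p$, less than half of ours. Lower bounds for estimation do not transfer to our problem, because the law of an output particle depends only on the *mean* of the weights. A sampler can use rare events to correct that mean.

**Techniques.** Our upper bounds use the Bernoulli race of Dughmi et al. [9], which Schmon et al. [10] applied to resampling. They also draw on local tangent fitting [11], projection Jacobians for computing volumes [12], and the bias analysis of integrated squared densities [13, 14]. Our main lower bound compares two mixtures [15]. Random bumps are standard in manifold lower bounds [11], and adding length by wrinkling goes back to Nash [16]. The lower bound with Jacobians is a degree argument in the tradition of Halmos [17].

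## 3 Preliminaries & Notation

Let $h\colon\mathbb R^d\to\mathbb R^{d-p}$, let $g$ have finitely many coordinates, and consider
$$\Sigma=\{x: h(x)=0,\ g(x)\le0\}=\Sigma_1\sqcup\dots\sqcup\Sigma_q .$$
Write $\mu_\Sigma$ for the $p$-dimensional volume on $\Sigma$ and $u_\Sigma$ for the uniform law. Put $\sigma_j=\mu_\Sigma(\Sigma_j)$ and $\alpha_j^*=\sigma_j/\sum_l\sigma_l$.

**Assumption 1 (Uniform regularity).** For a given $L\ge1$:

1. The set $\Sigma\subset B(0,L)$ is nonempty, and distinct components are at distance at least $1/L$.
2. Each constraint function has an $L$-Lipschitz gradient, of norm at most $L$ on $\Sigma$.
3. At each $x\in\Sigma$, let $v_1,v_2,\dots$ be the gradients of all $h_i$ and of those $g_i$ with $g_i(x)\ge-1/L$. Then $|\sum_k a_kv_k|\ge|a|/L$ for every $a$.

Call this class $\mathcal F_L$. By compactness, every problem satisfying the assumptions of [1] belongs to some $\mathcal F_L$. We use the exact form of the mixing assumption of [1].

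**Assumption 2 (Perfect rejuvenation).** Rejuvenation replaces each particle by an independent uniform draw from its own component.

A run starts with $N$ particles that occupy every component. In each of $T$ rounds, the particles are rejuvenated and observed. A *resampling rule* then chooses $N$ ancestors among them. A last rejuvenation produces the output.

The rule may be any randomized measurable function of all observations so far, and it may depend on $d,p,L,N,T$. A **zeroth-order** rule observes $x,h(x),g(x)$ at each particle. A **first-order** rule also observes $Dh(x)$. The resampling step of MASEM is zeroth-order, including its slack penalty.

Let $\alpha_T$ be the vector of final component fractions, and let $\nu_T$ be the law of a uniformly chosen output particle. Then
$$D_{\rm KL}(\nu_T\Vert u_\Sigma)=D_{\rm KL}(\mathbb E\alpha_T\Vert\alpha^*)\le\mathbb E\,D_{\rm KL}(\alpha_T\Vert\alpha^*).\tag{1}$$
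In the mean field, both sides equal the error studied in [1]. For $i=0,1$, define
$$\mathcal R_i(N,T)=\inf_{\text{rules of order }i}\ \sup\ D_{\rm KL}(\nu_T\Vert u_\Sigma),$$
where the supremum is over $\mathcal F_L$ and over initial allocations. By (1), our lower bounds also apply to the expected error of the random weights $\alpha_T$.

Throughout, $n=NT$ is large and $\lambda=\log n$. The constants $c,C>0$ depend only on $d$ and $L$. The columns of $E_x$ form an orthonormal basis of the tangent space at $x$, and $\pi_x=E_xE_x^\top$. For a $d\times p$ matrix $M$, let $J(M)=\sqrt{\det M^\top M}$. The norm of a signed measure is its total variation. We fix a smooth radial function $\chi\colon\mathbb R^d\to[0,1]$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$.

## 4 Resampling via Volume Races

Our rules express each volume $\sigma_j$, exactly or approximately, as a ratio $\mathbb EU_j/\mathbb EW_j$ of means of bounded statistics. A race then selects a component with probability proportional to this ratio. No empirical means are divided, so division introduces no bias.

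> **Algorithm 1: Resampling via volume races**
>
> **Input:** a bound $B\ge1$ and a number of trials $R$.
>
> 1. In round 1, choose a maximal $1/L$-separated set of particles. Divide the offspring evenly among them, forming groups.
> 2. Keep the groups fixed and record their draws in rounds $2,\dots,T$. Split each group's draws into three equal parts.
> 3. Merge two groups if their first parts contain draws at distance less than $1/L$. Keep one group $j=1,\dots,q$ from each resulting class.
> 4. Use the second part, the *pilot*, to design a statistic $(U_j,W_j)\in[0,B]^2$. Compute $R$ independent copies from the third part.
> 5. In round $T$, run up to $R$ trials for each offspring. A trial takes the next copies, picks $j$ uniformly, and accepts with probability $B^{-q}U_j\prod_{l\ne j}W_l$. Choose the ancestor from the first accepted group, or from group 1 if all trials fail.

We now define the statistics for one component. Let $\Sigma^\gamma=\{x\in\Sigma: g_i(x)\le-\gamma\text{ for all }i\}$. The constants $\rho,\gamma$ are those of Lemma 1 below. If the pilot contains no suitable point, the statistics are set arbitrarily.

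**First-Order Statistic.** Choose a pilot draw $z\in\Sigma^\gamma$. Let $V_p$ be the volume of the unit $p$-ball. For a fresh draw $X$, set
$$U=1,\qquad W=\frac{J(\pi_zE_X)}{V_p(\rho/2)^p}\,\mathbf 1\{|X-z|<\rho,\ |\pi_z(X-z)|<\rho/2\}.\tag{2}$$

**Zeroth-Order Statistic.** We use three scales,
$$H=(\lambda^2/n)^{1/p},\qquad s=H^2,\qquad r=H^{2+2/p}.$$
Let $\mathcal Z$ be a maximal $10H$-separated set of pilot draws in $\Sigma^{2\gamma}$. For $z\in\mathcal Z$, let $P_z$ be a rank-$p$ orthogonal projector that minimizes the maximum of $|(I-P_z)(x-z)|$ over pilot draws $x\in B(z,H)$. Put
$$\chi_z(x)=\chi\big(P_z(x-z)/H\big)\,\mathbf 1\{|x-z|<2H\}.$$
Fix a smooth, signed, radial kernel $K$ supported in the unit ball, with $\int K=1$ and $\int|v|^2K=0$ over $p$-planes through the origin. With $K_t=t^{-p}K(\cdot/t)$, define $a(x)=\sum_z\chi_z(x)$ and
$$b(x,y)=\mathbf 1\{|x-y|<2s\}\sum_{z\in\mathcal Z}\chi_z(x)\Big[K_r(x-y)-K_r\big(P_z(x-y)\big)+K_s\big(P_z(x-y)\big)\Big].\tag{3}$$
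The first term has bias $O(r^2)$ but takes very large values. The second cancels those values, and the third restores the mean. From $2k$ fresh draws $X_i,Y_l$, with $k\asymp n/R$, set
$$U=\frac1k\sum_i a(X_i),\qquad W=\frac1{k^2}\sum_{i,l}b(X_i,Y_l)\ \text{ clipped to }[0,B].\tag{4}$$

## 5 Theoretical Analysis

We first analyze the race and then determine the rate for each type of rule. Assumptions 1 and 2 hold throughout. Complete proofs are in Appendix A.

### 5.1 Preliminaries

**Lemma 1 (Local geometry).** *There are $\rho,\gamma>0$, depending only on $d$ and $L$, with the following properties.*

*(a) Let $z\in\Sigma$, and let $P$ be a rank-$p$ orthogonal projector with $\|P-\pi_z\|\le\rho$. Inside $B(z,\rho)$, the set $\{h=0\}$ coincides with a graph $\{z+v+f(v):v\in\operatorname{im}P,\ |v|<\rho\}$. The map $f$ takes values in $\ker P$ and satisfies*
$$f(0)=0,\quad\|Df\|\le1,\quad\|Df(0)\|\le C\|P-\pi_z\|,\quad\operatorname{Lip}(Df)\le C.$$
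*If $z\in\Sigma^\gamma$, then $\{h=0\}\cap B(z,\rho)$ lies in the component of $z$.*

*(b) For all $x,t,j$, we have $\mu_\Sigma(B(x,t))\le Ct^p$ and $\mu_\Sigma(\Sigma_j\cap\Sigma^{3\gamma})\ge c$. In particular, $\sigma_j\asymp1$.*

Let $Q=\lceil(2L^2+1)^d\rceil$. This bounds the size of any $1/L$-separated subset of $B(0,L)$.

**Lemma 2 (Accuracy of the race).** *Let $N\ge Q$ and $T\ge2$. Suppose that, outside a pilot event of probability $\delta$, the means given the pilot satisfy $\mathbb EU_j,\mathbb EW_j\ge1/B$ and $|\mathbb EU_j/\mathbb EW_j-\sigma_j|\le\delta$ for all $j$. Then Algorithm 1 satisfies*
$$D_{\rm KL}(\nu_T\Vert u_\Sigma)\le C\big(\delta+e^{-R/B^{2Q}}+e^{-cn}\big)^2 .$$

### 5.2 Zeroth-Order Rules

**Proposition 1 (A bounded statistic with small bias).** *Let $p\ge2$. There is a constant $B$ such that, for every fixed $C_1>0$, for $R=\lceil C_1\lambda\rceil$ and for large $n$, the statistic (4) satisfies the hypothesis of Lemma 2 with $\delta=O(r^2)$.*

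For the lower bound, let $S$ be the unit sphere of $\mathbb R^{p+1}\times\{0\}\subset\mathbb R^d$, and let $S'=S+10e_1$. Call a smooth map $\Theta\colon\mathbb R^d\to\mathbb R^d$ *admissible* if $\|\Theta-\mathrm{id}\|_{C^2}\le1/2$ and $\Theta=\mathrm{id}$ outside $B(0,4)$.

Fix a smooth $h_0$ with bounded first and second derivatives, zero set $S\cup S'$, and full-rank Jacobian on that set. For $L\ge L_0(d)$ and every admissible $\Theta$, the constraint $h_0\circ\Theta^{-1}$ defines a problem in $\mathcal F_L$. It has no inequalities, and its feasible set is $\Theta(S)\sqcup S'$. Let $\mu_\Theta$ be the volume measure of $\Theta(S)$, divided by the volume of $S$.

**Proposition 2 (Hidden volume).** *Let $2\le p<d$ and $w^p=n^{-2-2/p}\lambda^{-6}$. For large $n$, there are random admissible maps $\Theta_1,\Theta_2$, numbers $\kappa_1,\kappa_2\in[1/2,2]$, and nonzero finite measures $\Pi_n,\Pi_{n+1}$ of comparable mass such that*
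$$\kappa_2-\kappa_1\ge\frac{cw^2}{\lambda^{2}},\qquad\big\|\kappa_i^{-k}\,\mathbb E\mu_{\Theta_i}^{\otimes k}-\Pi_k\big\|\le\frac{Cw^2}{\lambda^{3}}\|\Pi_k\|\qquad(i=1,2;\ k=n,n+1).$$

*Proof sketch.* We compose a random deformation at all dyadic scales, the *mask*, with isotropic wrinkles of wavelength $w$ or $w/2$. By isotropy, the wrinkles multiply the expected area element by a factor $\kappa_i$ that does not depend on the tangent plane. Isolated draws therefore cannot distinguish the two wavelengths. For a close pair, we average over one coefficient of the mask that affects no other draw. This absorbs the wrinkle up to second order. ∎

**Theorem 1.** *Let $2\le p<d$ and $L\ge L_0(d)$. There is $N_0=N_0(d,L)$ such that, for all $N\ge N_0$ and $T\ge2$,*
$$c\,\frac{n^{-8(p+1)/p^2}}{(\log n)^{16}}\ \le\ \mathcal R_0(N,T)\ \le\ C\,n^{-8(p+1)/p^2}(\log n)^{12},\qquad n=NT.$$
*The lower bound holds on the problems $\Theta(S)\sqcup S'$, from any fixed initial allocation.*

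*Proof sketch.* Lemma 2 and Proposition 1 give the upper bound $O(r^4)$. In Proposition 2, the volumes differ by more than the laws of the observations do. The mean output weight must then be wrong by $cw^2/\lambda^2$ on some problem. ∎

Solving for $n$ gives the cost of a prescribed accuracy.

**Corollary 1.** *Under the conditions of Theorem 1, the least value of $NT$ for which a zeroth-order rule guarantees KL divergence at most $\varepsilon$ on $\mathcal F_L$ is*
$$\varepsilon^{-p^2/(8(p+1))+o(1)}\qquad(\varepsilon\to0).$$
*In particular, the mean-field iteration count $T=O(\log(1/\varepsilon)+\log\log N)$ of [1, Corollary 1] requires $N\ge\varepsilon^{-p^2/(8(p+1))+o(1)}$ particles.*

### 5.3 First-Order Rules

A Jacobian reveals the slope of a wrinkle from a single draw. This removes the polynomial barrier.

**Theorem 2.** *Let $1\le p<d$ and $L\ge L_0(d)$. For all $N\ge N_0(d,L)$ and $T\ge2$,*
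$$e^{-Cn\log n}\le\mathcal R_1(N,T)\le e^{-cn},\qquad n=NT.$$
*If $p=d$, the same upper bound holds for $\mathcal R_0$.*

*Proof sketch.* The statistic (2) has $\mathbb EW=1/\sigma_j$ exactly and uses one draw, so the race can run $R\asymp n$ trials. For the lower bound, we place $n+1$ optional bumps on the sphere. Any $n$ draws miss one of them, whereas the target weight has a nonzero mixed difference of order $n+1$. ∎

## 6 Conclusion & Future Work

**Summary.** We determined the worst-case accuracy of resampling under perfect local mixing, up to logarithms. With equality constraints and $p\ge2$, the optimal error is polynomial in $NT$ for zeroth-order rules and exponentially small for first-order rules. Local samplers often compute the Jacobian already, so it is natural to pass it to the resampling step.

**Limitations.** The hard problem may depend on the rule and on $n$. The lower bounds do not cover methods that query constraints away from the particles or that extract volume information from the initialization. Algorithm 1 knows $p$ and $L$, and it stores past draws when $T>2$. Its constants grow rapidly with $d$, and we have not tested it numerically. The upper bounds concern the law of one output particle, not the right-hand side of (1).

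**Future Work.** We do not know the zeroth-order rate for curves. When $p=1$, triples of nearby draws are too frequent for our construction. The rates under bounded memory and under higher smoothness also remain open.

## A Formal Lemmas and Proofs

Auxiliary symbols are local to each subsection.

### A.1 Proof of Lemma 1

If $\|P-\pi_z\|$ is small, the restriction of $Dh(z)$ to $\ker P$ has an inverse of norm at most $2L$. Since $Dh$ is Lipschitz, the implicit function theorem gives the graph on a ball of uniform radius. The bounds on $f$ follow from
$$Df=-(Dh|_{\ker P})^{-1}Dh|_{\operatorname{im}P}.$$
Covering $\Sigma$ by a bounded number of such charts gives $\mu_\Sigma(B(x,t))\le Ct^p$.

Now fix $x\in\Sigma_j$. By Assumption 1, there is a tangent vector $u$ with $|u|\le L\sqrt d$ and $\nabla g_i(x)\cdot u=-1$ whenever $g_i(x)\ge-1/L$. In the chart with $P=\pi_x$, let $y$ lie above a vector $v$ with $|v-tu|\le t/(2L)$. Then $g_i(y)\le-t/2+O(t^2)$ for these indices, and $g_i(y)\le-1/L+O(t)$ for the others.

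Fix a small $t$ and set $\gamma=t/12$. All such $y$ lie in $\Sigma^{3\gamma}$ at distance less than $1/L$ from $x$, hence in $\Sigma_j$. They have volume at least $V_p(t/2L)^p$. Finally, decrease $\rho$ until $\rho<1/L$ and $g<0$ on $B(z,\rho)$ for every $z\in\Sigma^\gamma$. ∎

### A.2 Proof of Lemma 2

Step 1 creates at most $Q$ groups, and every component receives one. Each group supplies at least $n/(4Q)$ independent uniform draws.

Step 3 never merges different components. Partition $B(0,L)$ into a bounded number of sets of diameter less than $1/L$. Each component gives probability at least $c$ to one of these sets. With probability $1-Ce^{-cn}$, all groups in that component hit this set and are merged.

Condition on correct merging and a good pilot. The trials of one offspring are i.i.d., and a trial accepts $j$ with probability
$$\frac{\prod_l\mathbb EW_l}{qB^q}\cdot\frac{\mathbb EU_j}{\mathbb EW_j}.$$
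These probabilities sum to at least $B^{-2Q}$, so all trials fail with probability at most $e^{-R/B^{2Q}}$. Otherwise the selected index has law proportional to $\mathbb EU_j/\mathbb EW_j$. Therefore
$$|\mathbb E\alpha_T-\alpha^*|\le C\big(\delta+e^{-R/B^{2Q}}+e^{-cn}\big).$$
The claim follows from $D_{\rm KL}(\alpha\Vert\alpha^*)\le\sum_j(\alpha_j-\alpha_j^*)^2/\alpha_j^*$ and $\alpha^*_j\ge c$. ∎

### A.3 Proof of Proposition 1

Fix a component $\Sigma_j$ and write $\sigma=\sigma_j$.

**Step 1: The pilot.** Take a maximal $H/200$-separated subset of $\Sigma_j\cap\Sigma^\gamma$. By Lemma 1, it has $O(H^{-p})$ points, and the ball of radius $H/200$ around each has probability at least $cH^p$. Since $nH^p=\lambda^2$, the pilot hits all these balls with probability $1-O(n^{-20})$. Condition on such a pilot. Every point of $\Sigma_j\cap\Sigma^\gamma$ is then within $H/100$ of a pilot draw.

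The balls $B(z,11H)$, $z\in\mathcal Z$, cover $\Sigma_j\cap\Sigma^{3\gamma}$, and the functions $\chi_z$ have disjoint supports. Hence
$$|\mathcal Z|\asymp H^{-p},\qquad 0\le a\le1,\qquad A:=\int a\,d\mu_\Sigma\asymp1 .$$

We claim that $\theta:=\|P_z-\pi_z\|\le CH$. The projector $\pi_z$ has residuals $O(H^2)$, so $P_z$ does too. Since the ranks agree, $\theta=\|(I-P_z)\pi_z\|$. Let $e$ be a unit tangent vector attaining this norm. Some pilot draw $x\in B(z,H)$ has $v=\pi_z(x-z)$ within $H/100$ of $He/2$, and $|x-z-v|\le CH^2$. Thus
$$CH^2\ge|(I-P_z)v|\ge\theta(H/2-H/100),$$
which proves the claim.

In the chart over $\operatorname{im}P_z$, we now have $\|Df\|\le CH$ for $|v|\le3H$. The area element $1+\omega(v)=\sqrt{\det(I+Df^\top Df)}$ therefore satisfies
$$|\omega|\le CH^2,\qquad\operatorname{Lip}(\omega)\le CH.\tag{5}$$

**Step 2: Size of the kernel.** For $x,y$ in this chart, $|P_z(x-y)|=(1+O(H^2))|x-y|$. The first two kernels in (3) thus differ by at most $CH^2r^{-p}=Cs^{-p}$. Consequently,
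$$|b(x,y)|\le Cs^{-p}\,\mathbf 1\{|x-y|<2s\}.\tag{6}$$

**Step 3: The mean.** A point $x$ with $a(x)>0$ lies in $\Sigma^\gamma$. In its own tangent chart, distances from $x$ and area elements within radius $r$ are distorted by factors $1+O(r^2)$. Hence $\int K_r(x-y)\,d\mu_\Sigma(y)=1+O(r^2)$. The first term of (3) therefore contributes $A+O(r^2)$ to $\iint b\,d\mu_\Sigma\,d\mu_\Sigma$.

Write $\chi_H=\chi(\cdot/H)$. In the chart at $z$, the other two terms contribute $I_s-I_r$, where
$$I_t=\int\chi_H(1+\omega)\,\big(K_t*(1+\omega)\big)\,dv .$$
Put $\psi=\chi_H\omega$. Since $K_t$ is symmetric and has integral one,
$$I_t-\int\chi_H(1+\omega)^2=\int\omega\,(K_t*\chi_H-\chi_H)-\frac12\iint K_t(v-v')\big(\psi(v)-\psi(v')\big)\big(\omega(v)-\omega(v')\big)\,dv\,dv'.$$
The moments of $K$ of orders one to three vanish, so the first term on the right is $O(H^{p+2}(t/H)^4)$. By (5), $\psi$ is $O(H)$-Lipschitz, so the second is $O(H^{p+2}t^2)$. For $t\le H^2$, both are $O(H^{p+6})$.

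Summing $I_s-I_r$ over $\mathcal Z$ gives $O(H^6)$. Since $p\ge2$, we have $H^6\le r^2$. For independent draws $X,Y$, we conclude that
$$\mathbb Ea(X)=A/\sigma,\qquad\mathbb Eb(X,Y)=\big(A+O(r^2)\big)/\sigma^2.\tag{7}$$
Choose a constant $B\ge1$ such that both means lie in $[2/B,B/2]$. It does not depend on $C_1$.

**Step 4: Clipping.** Let $\widetilde W$ be the statistic before clipping. We have $k^2s^p\asymp\lambda^2$ and $ks^p\le\lambda^4/n$. The probability that some ball of radius $2s$ contains 23 of the $X_i$ is at most $k(Cks^p)^{22}=O(n^{-20})$.

Condition on the $X_i$ outside this event. By (6), $\widetilde W$ is a sum of $k$ independent terms, one for each $Y_l$. Each is bounded by $O(\lambda^{-2})$ and has absolute mean $O(1/k)$. The total variance is thus $O(\lambda^{-2})$. By Bernstein's inequality, $\widetilde W$ is within $1/B$ of its conditional mean except with probability $e^{-\Omega(\lambda^2)}$.

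That conditional mean is an average of $k$ i.i.d. variables $\mathbb E[b(X_i,Y)\mid X_i]$, each bounded by $C$. Hoeffding's inequality now gives $\mathbb P(\widetilde W\notin[0,B])=O(n^{-20})$. Since $|\widetilde W|\le Cn^2$ always, clipping changes the mean by $O(n^{-18})$. Together with (7) and $r^2\ge n^{-3}$, this proves the proposition. ∎

### A.4 Proof of Proposition 2

Here $E_x$ is a tangent frame of $S$, and $u_S$ is the uniform law on $S$. The area formula gives
$$\mu_\Theta(G)=\int G(\Theta x)\,J\big(D\Theta(x)E_x\big)\,u_S(dx).\tag{8}$$
Let $\epsilon=c_0/\lambda$, where $c_0>0$ is a small constant.

**Step 1: The mask.** For each dyadic $s\in[w,1]$, fix a maximal $s/8$-separated set $\mathcal C_s\subset S$. Let the coefficients $\xi_{s,z}=(b_{s,z},A_{s,z})\in\mathbb R^d\times\mathbb R^{d\times d}$ be i.i.d., with a fixed smooth density $\varpi$ supported in the unit ball. Define
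$$\Psi(x)=x+\epsilon\sum_s\sum_{z\in\mathcal C_s}\chi\Big(\frac{x-z}s\Big)\big(s^2b_{s,z}+sA_{s,z}(x-z)\big).$$
There are $O(\lambda)$ scales. At each scale, the summands have bounded overlap and bounded $C^2$ norm. For small $c_0$, we thus have $\|\Psi-\mathrm{id}\|_{C^2}\le1/10$ always.

**Step 2: The wrinkles.** Let $\psi$ be smooth and radial, supported in $B(0,1)$, with $\int\psi^2=1$. Let $\mathsf W$ be $\mathbb R^d$-valued white noise on $\mathbb R^d$. For each unit lattice cube $\square$, put $\zeta_\square(y)=\int_\square\psi(y-u)\,\mathsf W(du)$. Independently of $\Psi$, define
$$\phi_i(y)=\epsilon w^2\,\chi(y/4)\sum_\square\zeta_\square(iy/w)\,\mathbf 1\{\|\zeta_\square\|_{C^3}\le\lambda\},\qquad\Theta_i=(\mathrm{id}+\phi_i)\circ\Psi .$$
Only boundedly many summands are nonzero at any point, so
$$\|D^l\phi_i\|_\infty\le Cc_0\,w^{2-l}\qquad(0\le l\le3).\tag{9}$$
Hence $\Theta_i$ is admissible for small $c_0$. The fields $\phi_i$ and $-\phi_i$ have the same law. Restrictions of $\phi_i$ to sets at mutual distance more than $(\sqrt d+2)w$ are independent.

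Consider the untruncated field $\zeta=\sum_\square\zeta_\square$. Its value $\zeta(y)$ is standard Gaussian. Since $\psi$ is radial, $D\zeta(y)$ is independent of $\zeta(y)$ and has i.i.d. centered Gaussian entries of variance $\varsigma^2=\int(\partial_1\psi)^2$. Put $\eta_i=i\varsigma\epsilon w$ and
$$\kappa_i=\mathbb E\,J(E+\eta_i\mathsf G),$$
where $E$ is any $d\times p$ matrix with orthonormal columns and $\mathsf G$ is a standard Gaussian matrix. By rotation invariance, $\kappa_i$ does not depend on $E$.

Split $\mathsf G$ into its tangential block $\mathsf G_1$ and its normal block $\mathsf G_2$. Then
$$J(E+\eta\mathsf G)=\det(I+\eta\mathsf G_1)+\tfrac12\eta^2\|\mathsf G_2\|_F^2+O(\eta^3),$$
with a remainder bounded by $\eta^3$ times a polynomial in $\|\mathsf G\|$. The determinant has mean one. Thus
$$\kappa_i=1+\tfrac12p(d-p)\eta_i^2+O(\eta_i^3),$$
which gives $\kappa_2-\kappa_1\ge cw^2/\lambda^2$.

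By Fernique's theorem, $\|\zeta_\square\|_{C^3}$ has Gaussian tails. Truncation therefore changes the field near a given point with probability at most $Ce^{-c\lambda^2}$. Write a full-rank $d\times p$ matrix as $M=EM'$, so that $J(M)=|\det M'|$. For $y\in B(0,2)$ and $|G|\le1$, the independence above and Cauchy–Schwarz give
$$\kappa_i^{-1}\,\mathbb E\big[G(y+\phi_i(y))\,J((I+D\phi_i(y))M)\big]=J(M)\big(\mathbb EG(y+\epsilon w^2Z)+O(n^{-20})\big),\tag{10}$$
where $Z$ is a standard Gaussian vector. The main term does not depend on $i$. From now on, we drop this index.

**Step 3: Clusters and the reference measure.** Fix distinct points $x_1,\dots,x_k\in S$. Write
$$y_j=\Psi(x_j),\qquad M_j=D\Psi(x_j)E_{x_j},\qquad J_j=J(M_j)\asymp1 .$$
Call two points *close* if $|x_j-x_l|\le D_0w$, where $D_0=2(\sqrt d+3)$. The *clusters* are the connected components of this relation. For a cluster $\mathcal K$, define a measure by
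$$\nu_{\mathcal K}(G)=\kappa^{-|\mathcal K|}\,\mathbb E_\phi\Big[G\big((y_j+\phi(y_j))_{j\in\mathcal K}\big)\prod_{j\in\mathcal K}J\big((I+D\phi(y_j))M_j\big)\Big].$$
Given $\Psi$, the wrinkles at different clusters are independent. By (8),
$$\kappa^{-k}\,\mathbb E\mu_\Theta^{\otimes k}=\int\mathbb E_\Psi\bigotimes_{\mathcal K}\nu_{\mathcal K}\ u_S^{\otimes k}(dx).$$

For a singleton, let $\bar\nu_{\{j\}}=J_j\,\mathcal N(y_j,\epsilon^2w^4I)$. For a larger cluster, let $\bar\nu_{\mathcal K}=\bigotimes_{j\in\mathcal K}J_j\delta_{y_j}$. Define
$$\Pi_k=\int\mathbb E_\Psi\bigotimes_{\mathcal K}\bar\nu_{\mathcal K}\ u_S^{\otimes k}(dx).$$
This measure is the same for both wavelengths. Its mass is $\mathbb EV_\Psi^k$, where $V_\Psi=\|\mu_\Psi\|\asymp1$. Hence $\|\Pi_n\|\asymp\|\Pi_{n+1}\|$. By (10) and (9),
$$\|\nu_{\{j\}}-\bar\nu_{\{j\}}\|\le Cn^{-20}J_j,\qquad\|\nu_{\mathcal K}\|\le2^{|\mathcal K|}\prod_{j\in\mathcal K}J_j.\tag{11}$$

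**Step 4: A close pair.**

**Lemma 3.** *Suppose that $x_1,x_2$ lie in the open ball $B(z,s/2)$ for some $z\in\mathcal C_s$. Fix all mask coefficients except $\xi=\xi_{s,z}$. Then*
$$\big\|\mathbb E_\xi\nu_{\{1,2\}}-\mathbb E_\xi\bar\nu_{\{1,2\}}\big\|\le C(\lambda w/s)^2 .$$

*Proof.* Write $\xi=(b,A)$, $\ell=|x_2-x_1|$ and $e=(x_2-x_1)/\ell$. The cutoff equals one near both points, so
$$y_j=y_j^0+\epsilon\big(s^2b+sA(x_j-z)\big),\qquad M_j=M_j^0+\epsilon sAE_{x_j},$$
where $y_j^0$ and $M_j^0$ do not depend on $\xi$. In particular, $\xi\mapsto(y_1,y_2,A|_{e^\perp})$ is an affine bijection.

Fix $\phi$ and a measurable $G$ with $|G|\le1$. For $|\theta|\le1$, let $\Phi_\theta=\mathrm{id}+\theta\phi$ and
$$\Gamma(\theta)=\int G(\Phi_\theta y_1,\Phi_\theta y_2)\prod_{j=1,2}J\big(D\Phi_\theta(y_j)M_j\big)\,\varpi(\xi)\,d\xi .$$
Change variables from $\xi$ to the point $\xi'$ with coordinates $(y_1',y_2',A|_{e^\perp})$, where $y_j'=\Phi_\theta y_j$. This gives
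$$\Gamma(\theta)=\int G(y_1',y_2')\ \varpi(\xi(\theta))\prod_{j=1,2}\frac{J(B_j(\theta)M_j(\theta))}{\det B_j(\theta)}\ d\xi',\tag{12}$$
where $y_j(\theta)=\Phi_\theta^{-1}y_j'$ and $B_j(\theta)=I+\theta D\phi(y_j(\theta))$. The test function no longer depends on $\theta$.

For $l=1,2$, the $l$-th derivative in $\theta$ is $y_j^{(l)}=v_l(y_j)$, where
$$v_1=-(I+\theta D\phi)^{-1}\phi,\qquad v_2=\partial_\theta v_1+(Dv_1)v_1 .$$
By (9), $|v_l|\le Cw^{1+l}$, $\|Dv_l\|\le Cw^l$ and $\|B_j^{(l)}\|\le Cw^l$. When $\xi(\theta)\in\operatorname{supp}\varpi$, we have $|y_2-y_1|\le2\ell$. Therefore
$$\epsilon sA^{(l)}=\big(y_2^{(l)}-y_1^{(l)}\big)e^\top/\ell=O(w^l),\qquad\epsilon s^2b^{(l)}=y_1^{(l)}-\epsilon sA^{(l)}(x_1-z)=O(sw^l).$$
It follows that $\|M_j^{(l)}\|\le Cw^l$ and $|\xi^{(l)}|\le Cw^l/(\epsilon s)\le C(w/(\epsilon s))^l$.

On this set, the singular values of $B_j$ and $B_jM_j$ lie in $[1/2,2]$, so $J$ and $1/\det$ have bounded derivatives there. The second derivative of the integrand in (12) is thus $O((w/(\epsilon s))^2)$. It vanishes unless $\xi(\theta)\in\operatorname{supp}\varpi$. This set of $\xi'$ has bounded Lebesgue measure, because the change of variables has Jacobian $\det B_1\det B_2\le C$. Hence $|\Gamma''|\le C(\lambda w/s)^2$.

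By the symmetry of $\phi$, we have $\mathbb E_\phi\Gamma(1)=\mathbb E_\phi\Gamma(-1)$, and so
$$|\mathbb E_\phi\Gamma(1)-\Gamma(0)|\le C(\lambda w/s)^2 .$$
Finally, $\mathbb E_\phi\Gamma(1)=\kappa^2\,\mathbb E_\xi\nu_{\{1,2\}}(G)$, $\Gamma(0)=\mathbb E_\xi\bar\nu_{\{1,2\}}(G)$, and $\kappa=1+O(w^2)$. ∎

**Step 5: Replacing the clusters.** Let $m$ be the number of points in clusters of size at least two. Set $H=n^{-1/p}$. For an ordered close pair $(j,l)$, let $t_{jl}$ be the minimum of $H$ and the distance from $x_j$ to the nearest point other than $x_j,x_l$. We claim that
$$\Big\|\mathbb E_\Psi\bigotimes\nu_{\mathcal K}-\mathbb E_\Psi\bigotimes\bar\nu_{\mathcal K}\Big\|\le C\,2^m\Big(n^{-19}+\sum_{(j,l)\text{ close}}\frac{\lambda^2w^2}{w^2+t_{jl}^2}\Big)\,\mathbb E_\Psi\prod_{j=1}^kJ_j.\tag{13}$$

First replace all singleton factors by their reference versions. By (11), this costs the first term. Then replace the other clusters one at a time. Each replacement costs at most $2^{m+1}\mathbb E_\Psi\prod_jJ_j$. This is enough if the cluster contains a close pair with $t_{jl}<16D_0w$, which includes every cluster of size at least three.

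In the remaining case, the cluster is a pair, say $\{1,2\}$, with $t=t_{12}\ge16D_0w$. Choose a dyadic $s\in(t/4,t/2]$ and a point $z\in\mathcal C_s$ with $|z-x_1|\le s/8$. Both points of the pair lie in $B(z,s/2)$, and all other points are at distance more than $s$ from $z$. The product of the other factors therefore does not depend on $\xi_{s,z}$. Its mass is at most $2^m\prod_{j\ge3}J_j\le C2^m\prod_jJ_j$. Applying Lemma 3 and then averaging over the other coefficients proves (13).

**Step 6: Averaging over the points.** We have
$$\prod_jJ_j\ u_S^{\otimes k}(dx)=V_\Psi^k\ \mathbb P^\Psi(dx),$$
where under $\mathbb P^\Psi$ the points are i.i.d. with density at most $C$ relative to $u_S$.

We first show that the conditional mean of $2^m$, given any three points, is at most $C$. Reveal those three points first, then the others in order. Let $m'$ count the points that are close to an earlier one. No two uncounted points are close, so at most $3^d$ of them are close to any given point. Every uncounted point that is not isolated is close to a counted one. Hence $m\le(1+3^d)m'$. Each new point is counted with conditional probability at most $Ckw^p$. The conditional mean of $2^m$ is thus at most $C(1+Ckw^p)^k\le C$, since $k^2w^p\le1$.

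Next, bound $(w^2+t_{jl}^2)^{-1}$ by $H^{-2}$ plus the sum of $(w^2+|x-x_j|^2)^{-1}$ over the third points $x$ within distance $H$ of $x_j$. This yields
$$\mathbb E^\Psi\frac{2^m\,\mathbf 1\{j,l\text{ close}\}}{w^2+t_{jl}^2}\le Cw^p\Big(H^{-2}+k\int_0^H\frac{t^{p-1}\,dt}{w^2+t^2}\Big)\le C\lambda w^pH^{-2}.$$
The last inequality uses $t^{p-1}\le H^{p-2}t$, which requires $p\ge2$. Integrating (13), we obtain
$$\big\|\kappa^{-k}\mathbb E\mu_\Theta^{\otimes k}-\Pi_k\big\|\le C\big(n^{-19}+\lambda^3w^2\,n^{2+2/p}w^p\big)\,\mathbb EV_\Psi^k\le\frac{Cw^2}{\lambda^3}\|\Pi_k\|.\qquad∎$$

### A.5 Proof of Theorem 1

**Upper bound.** Take $C_1=10B^{2Q}$ in Proposition 1. Lemma 2 gives
$$\mathcal R_0\le Cr^4=C(\lambda^2/n)^{8(p+1)/p^2}.$$
For $p\ge2$, the exponent of $\lambda$ is at most 12.

**Lower bound.** Fix a rule and an initial allocation. On the problem $\Theta(S)\sqcup S'$, put $V=\|\mu_\Theta\|\asymp1$. The target weight of $\Theta(S)$ is $V/(1+V)$. Let $F=F(\Theta)$ be its mean output weight, and let
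$$\varepsilon=\sup_{\Theta\text{ admissible}}\Big|F-\frac V{1+V}\Big|.$$

For each particle and round, generate in advance one draw from each component. The run can be simulated from these draws, since all observed constraint values are zero. Average over the draws from $S'$ and over the randomness of the rule. This gives a measurable function $G$ with values in $[0,1]$, independent of $\Theta$, such that
$$V^nF=\mu_\Theta^{\otimes n}(G),\qquad V^{n+1}(1-F)=\mu_\Theta^{\otimes(n+1)}(1-G).$$
In the second identity, $G$ ignores the last coordinate. By the definition of $\varepsilon$,
$$\big|V^nF-V^{n+1}(1-F)\big|\le\varepsilon\,(V^n+V^{n+1}).$$

Take expectations with $\Theta=\Theta_i$, divide by $\kappa_i^n$, and apply Proposition 2. For $i=1,2$,
$$\big|\Pi_n(G)-\kappa_i\Pi_{n+1}(1-G)\big|\le C\big(\varepsilon+w^2\lambda^{-3}\big)\|\Pi_{n+1}\|.\tag{14}$$
We may assume that $\varepsilon$ is below a small constant. Then $1-F\ge c$ for every $\Theta$, and Proposition 2 gives $\Pi_{n+1}(1-G)\ge c\|\Pi_{n+1}\|$. Subtracting the two cases of (14) yields
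$$\kappa_2-\kappa_1\le C\big(\varepsilon+w^2\lambda^{-3}\big).$$
For large $n$, it follows that
$$\varepsilon\ge cw^2\lambda^{-2}=c\,n^{-4(p+1)/p^2}\lambda^{-2-12/p}\ge c\,n^{-4(p+1)/p^2}\lambda^{-8}.$$
By Pinsker's inequality, the worst-case KL divergence is at least $2\varepsilon^2$. ∎

### A.6 Proof of Theorem 2

**Upper bound.** By Lemma 1(b), each pilot contains a point of $\Sigma^\gamma$ with probability $1-e^{-cn}$. By Lemma 1(a), the map $x\mapsto\pi_z(x-z)$ is a bijection from the set in (2) onto a $p$-ball of radius $\rho/2$. Its Jacobian is $J(\pi_zE_x)\le1$. The area formula gives $\mathbb EW=1/\sigma_j$, and $W$ is bounded by a constant. Lemma 2 with $R\asymp n$ and $\delta=Ce^{-cn}$ proves the bound. If $p=d$, then $\pi_z=I$ and the Jacobian equals one, so the rule is zeroth-order.

**Lower bound.** Choose $3s$-separated points $z_1,\dots,z_{n+1}\in S$, with $s=cn^{-1/p}$. For $\omega\in\{0,1\}^{n+1}$, let
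$$\Theta_\omega(x)=\Big(1+c_0s^2\sum_j\omega_j\,\chi\big((x-z_j)/s\big)\Big)x .$$
These maps are admissible for small $c_0$. A radial graph of radius $1+f\ge1$ has area element $(1+f)^{p-1}\sqrt{(1+f)^2+|\nabla f|^2}$. The bumps are disjoint and congruent, so each adds the same normalized volume $\Delta\asymp s^{p+2}$. Thus $V=1+\Delta|\omega|\le2$ for large $n$, where $|\omega|=\sum_j\omega_j$.

Define $F$ and $\varepsilon$ as in A.5. A first-order observation at $\Theta_\omega(x)$ is determined by $x$, $\Theta_\omega(x)$ and $D\Theta_\omega(x)$. By (8), $V^nF$ is therefore an integral against $u_S^{\otimes n}$ whose integrand, at each fixed point, depends on at most $n$ of the $n+1$ bits. Hence
$$\sum_\omega(-1)^{|\omega|}V^nF=0 .$$

On the other hand, $V^{n+1}/(1+V)$ equals a polynomial of degree $n$ in $V$ plus $(-1)^{n+1}/(1+V)$. It follows that
$$\Big|\sum_\omega(-1)^{|\omega|}\frac{V^{n+1}}{1+V}\Big|=\sum_{j=0}^{n+1}\binom{n+1}j\frac{(-1)^j}{2+j\Delta}=\frac{(n+1)!\,\Delta^{n+1}}{\prod_{j=0}^{n+1}(2+j\Delta)}.$$
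Comparing the two alternating sums gives
$$2^{2n+1}\varepsilon\ge(n+1)!\,\Delta^{n+1}\,3^{-n-2}.$$
Thus $\varepsilon\ge(cn^{-2/p})^{n+1}$, and Pinsker's inequality completes the proof. ∎
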